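# A Necessary and Sufficient Condition for Shift-Uniform Error Bounds of a Two-Parametric Class of Merit Functions for Smooth Second-Order Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chi, Wan, and Hao proved that their two-parametric merit function $f$ gives a global error bound for a solvable second-order cone complementarity problem whose mappings $F$ and $G$ have the joint uniform Cartesian $P$-property. We replace this property by an explicit, strictly weaker condition, which admits nonmonotone problems even on a single cone. Under it, the distance to a solution is at most a multiple of $f^{1/4}+f^{1/2}$, and no Lipschitz constant is involved. For continuously differentiable mappings the condition is also necessary, provided the bound is required uniformly over constant shifts of $F$ and $G$, as it holds in the earlier theorem. For such mappings the condition further implies that feasibility gives unique solvability and bounded level sets, and that the term $f^{1/4}$ can be deleted exactly when the solution is strictly complementary.

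## 1. Introduction

Given $F,G:\mathbb R^n\to\mathbb R^n$, the second-order cone complementarity problem (SOCCP) asks for $\zeta\in\mathbb R^n$ with
$$F(\zeta)\in K,\qquad G(\zeta)\in K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$
Here $K=K^{n_1}\times\cdots\times K^{n_m}$, $n=n_1+\cdots+n_m$, and $K^{l}=\{(x_0;\bar x)\in\mathbb R\times\mathbb R^{l-1}:x_0\ge\|\bar x\|\}$. The model includes nonlinear complementarity problems and the optimality conditions of second-order cone programs.

One way to solve (1) is to minimize a merit function, that is, a nonnegative function whose zeros are the solutions. Chi, Wan, and Hao [1] proposed $f(\zeta):=\psi_{\tau_1,\tau_2}(F(\zeta),G(\zeta))$, where $\tau_1>0$, $\tau_2\in(0,4)$, and
$$\begin{aligned}\psi_{\tau_1,\tau_2}(x,y)&:=\frac{\tau_1}{2}\|(x\circ y)_+\|^2+\frac12\|\phi_{\tau_2}(x,y)_+\|^2,\\ \phi_\tau(x,y)&:=\sqrt{x^2+y^2+(\tau-2)\,x\circ y}-x-y .\end{aligned}\tag{2}$$
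The symbol $\circ$ is the Jordan product and $(\cdot)_+$ is the projection onto $K$. Their main result [1, Proposition 10] assumes that a solution $\zeta^*$ exists and that $F$ and $G$ have the joint uniform Cartesian $P$-property: for some $\rho>0$,
$$\max_{1\le i\le m}\langle F_i(\zeta)-F_i(\xi),G_i(\zeta)-G_i(\xi)\rangle\ge\rho\|\zeta-\xi\|^2\quad\text{for all }\zeta,\xi. \tag{3}$$
Its proof gives
$$\kappa\|\zeta-\zeta^*\|^2\le\big(1+\|F(\zeta^*)\|+\|G(\zeta^*)\|\big)f(\zeta)^{1/2}, \tag{4}$$
where $\kappa>0$ depends only on $\rho,\tau_1,\tau_2$. No Lipschitz constant occurs in (4). The bound is also *shift-uniform*: the same $\kappa$ serves for every solvable problem obtained by adding constant vectors to $F$ and $G$.

Bounds of this kind go back to Luo and Tseng [2]. For the SOCCP, Chen obtained them under joint strong monotonicity [3] and under a uniform $P^*$-property [4]. Versions for symmetric cones appear in [5, 6]. Kong, Tunçel, and Xiu [7] treated homogeneous cones under a uniform trace $P$-property and Lipschitz continuity, and Ye and Zhou [8] gave sufficient conditions for local error bounds. Other nonmonotone classes are defined by the Jordan $P$-property [9] and by uniform nonsingularity [10]. We know of no characterization of the mappings for which a bound of type (4) holds. There is considerable room for one, since for $m=1$ condition (3) is just joint strong monotonicity.

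We replace the inner product in (3) by
$$\Gamma(u,v):=\frac12\Big(b+\sqrt{\max\{b^2,\ \delta,\ b^2-\delta\}}\Big),\qquad b:=\langle u,v\rangle,\quad\delta:=\det u\,\det v, \tag{5}$$
where $\det u=u_0^2-\|\bar u\|^2$. We call the resulting condition the *joint uniform scaled $P$-property*. Since $\Gamma(u,v)\ge\langle u,v\rangle$, it follows from (3). Our results are as follows.

1. The new property gives (4) with an additional multiple of $f(\zeta)$ on the right (Theorem 8). This term matters only where $f$ is large. It cannot be omitted in general, but it can if (3) holds for distant pairs of points, so the theorem of [1] is recovered (Proposition 9).
2. For continuously differentiable mappings the property is necessary for a shift-uniform bound, even a local one (Theorem 14).
3. For continuous mappings with the property, feasibility implies unique solvability and bounded level sets (Proposition 10).
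4. For continuously differentiable mappings with the property, the best local exponent of $f$ in a bound for $\|\zeta-\zeta^*\|$ is $1/2$ at a strictly complementary solution and $1/4$ at any other solution (Proposition 11).

Section 2 collects known facts and Section 3 studies $\Gamma$. Section 4 proves the error bound and its consequences, and Section 5 proves the converse. Section 6 gives examples, and Section 7 concludes.

We write $x_-:=(-x)_+$, so that $x=x_+-x_-$ and $|x|=x_++x_-$. A pair $(p,q)$ is *complementary* if $p,q\in K$ and $\langle p,q\rangle=0$. The Jacobian of $F$ is $F'$.

## 2. Preliminaries

In Sections 2 and 3 we take $m=1$ and $K=K^n$. On a product of cones all operations act blockwise. The facts below can be found in [11, 12].

The Jordan product is $x\circ y=(\langle x,y\rangle;x_0\bar y+y_0\bar x)=L(x)y$, with unit $e=(1;0)$. The matrix $L(x)$ is symmetric, has norm at most $\sqrt2\|x\|$, and is invertible for $x\in\operatorname{int}K$. Every $x$ has a spectral factorization
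$$x=\lambda_1c_1+\lambda_2c_2,\qquad\lambda_k=x_0+(-1)^k\|\bar x\|,\qquad c_k=\tfrac12\big(1;(-1)^k\omega\big),$$
where $\|\omega\|=1$ and $\bar x=\|\bar x\|\omega$. We have $\lambda_1\lambda_2=\det x$. Squares, square roots, inverses, and $(\cdot)_\pm$ act on the spectral values $\lambda_k$. For $n=1$ the factorization is read as the single term $x=x_0e$, and $\det x=x_0^2$.

The cone $K$ is self-dual, so
$$\langle x,a\rangle\le\|x_+\|\,\|a\|\qquad(a\in K). \tag{6}$$
A pair $(p,q)$ is complementary if and only if $p+q=|p-q|$, and then $p\circ q=0$.

Let $J=\operatorname{diag}(1,-I)$, so that $x^{-1}=Jx/\det x$. We use the group of cone automorphisms
$$\mathcal G:=\{tQ:\ t>0,\ Q^TJQ=J,\ QK=K\}.$$
It contains $\exp L(a)$ for every $a\in\mathbb R^n$. For $g=tQ$ we have $g^{-T}=t^{-1}JQJ\in\mathcal G$, $\det(gx)=t^2\det x$, and $(gx)^{-1}=g^{-T}x^{-1}$. Thus the *scaling* $(u,v)\mapsto(gu,g^{-T}v)$ preserves complementarity and the numbers $b,\delta$ in (5). The behavior of $P$-properties under such scalings was studied by Gowda and Sznajder [13].

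**Lemma 1** (see [12]). *If $w\in K$, $a\in\mathbb R^n$, and $w^2-a^2\in K$, then $w-a\in K$.*

**Lemma 2** (Finsler; see [14]). *Let $q_0,q_1$ be quadratic forms on a finite-dimensional real space. If $q_0(h)>0$ whenever $h\ne0$ and $q_1(h)=0$, then $q_0-\alpha q_1$ is positive definite for some $\alpha\in\mathbb R$.*

**Lemma 3** (Hadamard; see [15]). *Let $H:\mathbb R^n\to\mathbb R^n$ be continuously differentiable and let $\gamma>0$. If $\|H'(\xi)h\|\ge\gamma\|h\|$ for all $\xi,h$, then $H$ is a diffeomorphism onto $\mathbb R^n$. Consequently $\|H(\zeta)-H(\xi)\|\ge\gamma\|\zeta-\xi\|$ for all $\zeta,\xi$.*

We also use the standard properties of the Brouwer degree [16]. In particular, a continuous injective map of $\mathbb R^n$ into itself has degree $\pm1$ on any open ball containing a zero.

## 3. A Scaling-Invariant Substitute for the Inner Product

Write $N(u,v)$ for the square root in (5). The function $\Gamma$ is continuous, symmetric, and invariant under scalings, and $\Gamma(tu,tv)=t^2\Gamma(u,v)$ for real $t$. Moreover,
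$$\Gamma(u,v)\ge\max\{b,0\},\quad\text{with equality if }0\le\delta\le b^2. \tag{7}$$
The next proposition explains formula (5). The proof of (i) uses a vector of least norm in an orbit closure, an idea of Kempf and Ness [17].

**Proposition 4.** (i) *For all $u,v\in\mathbb R^n$,*
$$4\Gamma(u,v)=\inf_{g\in\mathcal G}\|gu+g^{-T}v\|^2. \tag{8}$$
(ii) *For all $x,x',y,y'\in K$,*
$$\Gamma(x-x',y-y')\le\langle x,y\rangle+\langle x',y'\rangle. \tag{9}$$

*Proof.* (i) After expanding the square, we must show that
$$2N(u,v)=\nu:=\inf_{g\in\mathcal G}\big(\|gu\|^2+\|g^{-T}v\|^2\big). \tag{10}$$
Both $b^2$ and $|\delta|$ are at most $\|u\|^2\|v\|^2$. Also,
$$\|u\|^2\|v\|^2+\delta=2\big(u_0^2v_0^2+\|\bar u\|^2\|\bar v\|^2\big)\ge b^2 .$$
Hence $N(u,v)\le\|u\|\|v\|$, and invariance gives $2N(u,v)\le\nu$.

Along a minimizing sequence, the pairs $(gu,g^{-T}v)$ have a cluster point $(p,q)$. It has the same $b$ and $\delta$ as $(u,v)$, and
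$$\nu=\|p\|^2+\|q\|^2\le\|gp\|^2+\|g^{-T}q\|^2\qquad(g\in\mathcal G).$$
Take $g=\exp L(sa)$ and differentiate at $s=0$. This gives $\langle a,p^2-q^2\rangle=0$ for every $a$. Thus $p^2=q^2$, which means $\|p\|=\|q\|$ and $p_0\bar p=q_0\bar q$.

If $p_0\bar p=0$, then $|\det p|=|\det q|=\|p\|^2$, so $N^2\ge|\delta|=\|p\|^4$. Otherwise $p$ and $q$ have common spectral vectors. Writing $p=\alpha_1c_1+\alpha_2c_2$, we have $q=\pm p$ or $q=\pm(\alpha_1c_1-\alpha_2c_2)$. In the first case $b^2=\|p\|^4$. In the second,
$$b^2-\delta=\tfrac14(\alpha_1^2-\alpha_2^2)^2+\alpha_1^2\alpha_2^2=\|p\|^4.$$
In every case $2N\ge2\|p\|^2=\nu$.

(ii) Put $u=x-x'$, $v=y-y'$, $p=x+x'$, and $q=y+y'$. For $g\in\mathcal G$ we have $\|gp\|^2-\|gu\|^2=4\langle gx,gx'\rangle\ge0$, and similarly $\|g^{-T}q\|\ge\|g^{-T}v\|$. By (10), $N(u,v)\le N(p,q)$. Since $p,q\in K$,
$$\langle p,q\rangle\ge p_0q_0-\|\bar p\|\|\bar q\|\ge\sqrt{\det p\,\det q},$$
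so $N(p,q)=\langle p,q\rangle$. Therefore $2\Gamma(u,v)\le\langle u,v\rangle+\langle p,q\rangle=2\langle x,y\rangle+2\langle x',y'\rangle$. □

The following estimate lets us apply (9) at infeasible points. Its right side contains neither $\|x\|$ nor $\|y\|$, which is why no Lipschitz constant will be needed.

**Lemma 5.** *For all $x,y\in\mathbb R^n$,*
$$\langle x_+,y_+\rangle+\langle x_-,y_-\rangle\le2\sqrt2\,\|(x\circ y)_+\|+4\|x_-\|\,\|y_-\|. \tag{11}$$

*Proof.* First let $x\in K$, and let $c$ be the sum of the spectral vectors of $y$ with positive spectral value. Then $c\in K$ and $\|c\|\le1$. The left side of (11) equals $\langle x,y\circ c\rangle=\langle x\circ y,c\rangle$, which is at most $\|(x\circ y)_+\|$ by (6).

Inequality (11) is unchanged when $x$ and $y$ are exchanged or both negated. So we may now assume that $x$ has spectral values $\alpha,-\alpha'$ and $y$ has spectral values $\beta,-\beta'$, with $\alpha,\alpha',\beta,\beta'>0$. Write the cosine of the angle between $\bar x$ and $\bar y$ as $2t-1$, with $t\in[0,1]$, and set
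$$P=\alpha\beta+\alpha'\beta',\qquad P'=\alpha\beta'+\alpha'\beta,\qquad S=P+P'=4\|\bar x\|\|\bar y\|.$$
The left side of (11) equals $tP/2$. The spectral values of $x\circ y$ have sum $2\langle x,y\rangle=tS-P'$ and product
$$\det(x\circ y)=\det x\det y-\|\bar x\|^2\|\bar y\|^2+\langle\bar x,\bar y\rangle^2=\alpha\beta\alpha'\beta'-\tfrac14S^2t(1-t).$$
Let $\mu$ be the maximum of $0$ and these two values. Then $2\mu\ge tS-P'$, that is, $(1-t)S\ge P-2\mu$. Also $\det(\mu e-x\circ y)\ge0$, which gives
$$\mu^2+\mu P'+\alpha\beta\alpha'\beta'\ge tS\big(\mu+\tfrac14(1-t)S\big)\ge\tfrac14tSP .$$
If $\mu\le P$, the left side is at most $(\mu+\alpha'\beta')S$, so $tP\le4(\mu+\alpha'\beta')$. If $\mu>P$, the same conclusion is immediate. Finally, $\mu\le\sqrt2\|(x\circ y)_+\|$ and $\alpha'\beta'=2\|x_-\|\|y_-\|$. □

**Lemma 6.** *Let $\tau\in(0,4)$.*

(i) *For all $x,y$, we have $\max\{\|x_-\|,\|y_-\|\}\le\frac{2}{4-\tau}\|\phi_\tau(x,y)_+\|$.*

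(ii) *If $x\in\operatorname{int}K$ and $\mu>0$, then $\phi_\tau(x,\mu x^{-1})\in-\operatorname{int}K$.*

*Proof.* (i) Put $\theta=(\tau-2)/2$. The radicand in (2) equals $(y+\theta x)^2+(1-\theta^2)x^2$, so Lemma 1 gives $\phi_\tau(x,y)+(1-\theta)x\in K$. Pairing with $x_-$ and using (6), we get $(1-\theta)\|x_-\|^2\le\|\phi_\tau(x,y)_+\|\|x_-\|$. The argument for $y$ is the same.

(ii) Each spectral value of $\phi_\tau(x,\mu x^{-1})$ has the form $\sqrt{s^2-(4-\tau)\mu}-s$, where $s=\lambda+\mu/\lambda>0$ and $\lambda$ is a spectral value of $x$. □

Part (i) is a version of an estimate from [6]. We have proved it because the constant printed in [1, Lemma 4] is too large for $\tau>3$, as one sees from $n=1$, $y=1$, and $x\uparrow0$. This affects only the value of $\kappa$ in (4).

## 4. Error Bound and Bounded Level Sets

We return to a general product $K$. From now on $e$ has the unit in every block, and $\mathcal G$ consists of the block diagonal matrices whose blocks lie in the groups of Section 2.

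**Definition 7.** The mappings $F$ and $G$ have the *joint uniform scaled $P$-property* with modulus $\rho>0$ if
$$\max_{1\le i\le m}\Gamma\big(F_i(\zeta)-F_i(\xi),G_i(\zeta)-G_i(\xi)\big)\ge\rho\|\zeta-\xi\|^2\quad\text{for all }\zeta,\xi. \tag{12}$$

For differentiable mappings, letting $\zeta\to\xi$ along a ray gives
$$\max_{1\le i\le m}\Gamma\big(F_i'(\xi)h,G_i'(\xi)h\big)\ge\rho\|h\|^2\quad\text{for all }\xi,h. \tag{13}$$
Put $\sigma:=2\sqrt2/(4-\tau_2)$. By (2) and Lemma 6(i),
$$\|(x\circ y)_+\|\le\sqrt{2/\tau_1}\;\psi_{\tau_1,\tau_2}(x,y)^{1/2},\qquad\|x_-\|,\|y_-\|\le\sigma\,\psi_{\tau_1,\tau_2}(x,y)^{1/2}. \tag{14}$$

**Theorem 8.** *Let $F,G$ be any mappings satisfying* (12), *and let $\zeta^*$ solve* (1). *Then, for every $\zeta\in\mathbb R^n$,*
$$\rho\|\zeta-\zeta^*\|^2\le\Big(\frac4{\sqrt{\tau_1}}+\sigma\|F(\zeta^*)\|+\sigma\|G(\zeta^*)\|\Big)f(\zeta)^{1/2}+4\sigma^2f(\zeta). \tag{15}$$

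*Proof.* Choose an index $i$ attaining the maximum in (12) for $\xi=\zeta^*$. Let $x,y,p,q$ be the $i$th blocks of $F(\zeta),G(\zeta),F(\zeta^*),G(\zeta^*)$. Then
$$x-p=x_+-(p+x_-),\qquad y-q=y_+-(q+y_-).$$
By (9), the relation $\langle p,q\rangle=0$, and Lemma 5,
$$\begin{aligned}\rho\|\zeta-\zeta^*\|^2&\le\langle x_+,y_+\rangle+\langle x_-,y_-\rangle+\langle p,y_-\rangle+\langle q,x_-\rangle\\&\le2\sqrt2\|(x\circ y)_+\|+4\|x_-\|\|y_-\|+\|p\|\|y_-\|+\|q\|\|x_-\|.\end{aligned}$$
Now apply (14). □

To discuss shifts, define for $\xi\in\mathbb R^n$ and a complementary pair $(p,q)$
$$f_{\xi,p,q}(\zeta):=\psi_{\tau_1,\tau_2}\big(F(\zeta)-F(\xi)+p,\ G(\zeta)-G(\xi)+q\big).$$
These are exactly the merit functions of the shifted problems that are solved by $\xi$. Shifts do not affect (12). Hence (12) yields $\kappa>0$ such that
$$\kappa\|\zeta-\xi\|^2\le(1+\|p\|+\|q\|)f_{\xi,p,q}(\zeta)^{1/2}+f_{\xi,p,q}(\zeta) \tag{16}$$
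for all $\zeta,\xi$ and all complementary $(p,q)$. The last term can be removed under conditions on distant pairs of points.

**Proposition 9.** *Suppose that* (12) *holds. Consider the assertion that, for some $\kappa>0$,*
$$\kappa\|\zeta-\xi\|^2\le(1+\|p\|+\|q\|)f_{\xi,p,q}(\zeta)^{1/2} \tag{17}$$
*for all $\zeta,\xi$ and all complementary $(p,q)$.*

(i) *It is true if, for some $\rho_0,d_0>0$, the inequality in* (3) *holds with modulus $\rho_0$ whenever $\|\zeta-\xi\|\ge d_0$.*

(ii) *If $F$ and $G$ are globally Lipschitz, it is true if and only if, for some $\rho_0,d_0>0$,*
$$\big\|\big((F(\zeta)-F(\xi))\circ(G(\zeta)-G(\xi))\big)_+\big\|\ge\rho_0\|\zeta-\xi\|^2\quad\text{whenever }\|\zeta-\xi\|\ge d_0. \tag{18}$$

*Proof.* Write $d=\|\zeta-\xi\|$, $\eta=1+\|p\|+\|q\|$, and $r=f_{\xi,p,q}(\zeta)^{1/2}$. Let $u=F(\zeta)-F(\xi)$, $v=G(\zeta)-G(\xi)$, $x=p+u$, and $y=q+v$. Fix $C\ge d_0$. If $r\le\eta$, then (16) suffices. If $r>\eta$ and $d\le C\eta$, then $d^2\le C^2\eta r$. It remains to treat $d>C\eta$.

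In case (i) we argue as in [1]. For some $i$,
$$\rho_0d^2\le\langle x_i,y_i\rangle-\langle x_i,q_i\rangle-\langle p_i,y_i\rangle\le\|(x\circ y)_+\|+\|q\|\|x_-\|+\|p\|\|y_-\|,$$
and (14) finishes the proof.

In case (ii), let $\ell$ be a common Lipschitz constant. Since $u\circ v=x\circ y-u\circ q-p\circ v$, condition (18) gives $\rho_0d^2\le\sqrt{2/\tau_1}\,r+\sqrt2\,\ell\eta d$. If we also choose $C\ge2\sqrt2\ell/\rho_0$, the last term is at most $\rho_0d^2/2$, and (17) follows.

Conversely, $\phi_{\tau_2}$ is continuous and positively homogeneous. So (17) with $p=q=0$ gives $\kappa d^2\le\sqrt{\tau_1/2}\,\|(u\circ v)_+\|+C'\ell d$ for a constant $C'$. This implies (18). □

In [1] the existence of a solution is an assumption. Feasibility is enough.

**Proposition 10.** *Let $F,G$ be continuous and satisfy* (12). *Suppose that $F(\xi),G(\xi)\in K$ for some $\xi$, or that $F$ is the identity. Then* (1) *has exactly one solution, and every level set $\{\zeta:f(\zeta)\le\gamma\}$ is bounded.*

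*Proof.* In the second case take $\xi=0$. For $s,t\in[0,1]$ put
$$x=F(\zeta)-(1-t)F(\xi),\qquad y=G(\zeta)-(1-t)G(\xi),\qquad\Phi_{s,t}(\zeta)=x+y-s|x-y|.$$
By (8) with $g=I$ and by (12), $F+G$ is injective. So $\Phi_{0,0}$ has degree $\pm1$ on every ball centered at $\xi$.

Suppose that $\Phi_{s,0}(\zeta)=0$, and put $w=x-y$. Then
$$x=\tfrac{1+s}2w_+-\tfrac{1-s}2w_-,\qquad y=\tfrac{1+s}2w_--\tfrac{1-s}2w_+ .$$
By (9), $\Gamma(x_i,y_i)=0$ for all $i$. Hence $\zeta=\xi$.

Suppose next that $\Phi_{1,t}(\zeta)=0$. Then $(x,y)$ is complementary, and
$$F(\zeta)-F(\xi)=x-tF(\xi),\qquad G(\zeta)-G(\xi)=\big(y+tG(\xi)_-\big)-tG(\xi)_+ .$$
By (9) and (12),
$$\rho\|\zeta-\xi\|^2\le\|x\|\|G(\xi)_-\|+\|F(\xi)\|\|G(\xi)\|.$$
Either $G(\xi)_-=0$ or $x=\zeta$, so these zeros are bounded uniformly in $t$.

By homotopy invariance, $\Phi_{1,1}$ has degree $\pm1$ on a large ball. Its zeros are the solutions of (1), so a solution exists. Uniqueness and boundedness of the level sets follow from (15). □

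**Proposition 11.** *Let $F,G$ be continuously differentiable and satisfy* (12), *and let $\zeta^*$ solve* (1).

(i) *If $F(\zeta^*)+G(\zeta^*)\in\operatorname{int}K$, there is $C$ such that $\|\zeta-\zeta^*\|\le Cf(\zeta)^{1/2}$ for all $\zeta\in\mathbb R^n$.*

(ii) *Otherwise there are $c>0$ and points $\zeta\ne\zeta^*$, arbitrarily close to $\zeta^*$, with $\|\zeta-\zeta^*\|\ge cf(\zeta)^{1/4}$.*

*In either case, no bound with an exponent larger than $1/2$ holds near $\zeta^*$.*

*Proof.* Put $p=F(\zeta^*)$ and $q=G(\zeta^*)$.

(i) Outside any neighborhood of $\zeta^*$, (15) bounds $f$ away from zero, and then (15) gives the claim there. So if the claim fails, there are $\zeta^k\to\zeta^*$ with $d_k=\|\zeta^k-\zeta^*\|>0$, $f(\zeta^k)^{1/2}=o(d_k)$, and $(\zeta^k-\zeta^*)/d_k\to h$. Put $x^k=F(\zeta^k)$, $y^k=G(\zeta^k)$, $u=F'(\zeta^*)h$, and $v=G'(\zeta^*)h$. Then
$$(x^k\circ y^k)/d_k\to w:=p\circ v+q\circ u .$$
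By (14), $w\in-K$. Again by (14), $\langle x_i^k,y_i^k\rangle\ge-\|x^k\|\|y^k_-\|-\|x^k_-\|\|y^k\|=-o(d_k)$. Hence the first entry of each block of $w$ is nonnegative, and $w=0$.

Fix a block and omit its index. If $p\in\operatorname{int}K$, then $q=0$ and so $v=0$. Likewise $q\in\operatorname{int}K$ gives $u=0$. The remaining case is $p=\alpha(1;\omega)$, $q=\beta(1;-\omega)$ with $\alpha,\beta>0$ and $\|\omega\|=1$. There $w=0$ implies that $u^\perp:=\bar u-u_0\omega$ and $v^\perp:=\bar v+v_0\omega$ are orthogonal to $\omega$ and satisfy $\alpha v^\perp+\beta u^\perp=0$. Consequently $b=-\|u^\perp\|\|v^\perp\|$ and $\delta=b^2$. By (7), $\Gamma(u,v)=0$ in all three cases. As this holds in every block and $\|h\|=1$, it contradicts (13).

(ii) The proof of Proposition 10 shows that $F+G-|F-G|$ has nonzero degree on some ball. So for small $\mu>0$ the nearby map $F+G-\sqrt{(F-G)^2+4\mu e}$ has a zero $\zeta^\mu$. For $x=F(\zeta^\mu)$ and $y=G(\zeta^\mu)$, the spectral factorization of $x-y$ gives
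$$x\in\operatorname{int}K,\qquad y=\mu x^{-1},\qquad x+y-2\sqrt\mu\,e\in K.$$
By Lemma 6(ii), $f(\zeta^\mu)=m\tau_1\mu^2/2$, and $\zeta^\mu\to\zeta^*$ by (15). Since $p+q\notin\operatorname{int}K$, some nonzero $a\in K$ is orthogonal to $p+q$. Then $\langle a,x+y-p-q\rangle\ge2\sqrt\mu\langle a,e\rangle>0$. Because $F+G$ is locally Lipschitz, $\|\zeta^\mu-\zeta^*\|$ is at least a positive multiple of $\sqrt\mu$. This proves (ii).

The points $\zeta^\mu$ exist in case (i) as well. Since $F\circ G$ is locally Lipschitz and equals $\mu e$ at $\zeta^\mu$, the distance $\|\zeta^\mu-\zeta^*\|$ is at least a positive multiple of $\mu$. This proves the last assertion. □

## 5. Necessity of the Scaled P-Property

We test the error bound at points where $x\circ y$ is a positive multiple of $e$, because the second term of the merit function vanishes near such points. This controls only certain directions. The main step, Lemma 13, shows that these directions control all others.

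In the next two lemmas $m=1$. For $\mu>0$, call $(u,v)$ *$\mu$-central* if there is a complementary pair $(p,q)$ with
$$p+u\in\operatorname{int}K,\qquad q+v=\mu(p+u)^{-1}.$$
This notion is symmetric in $u,v$ and invariant under scalings.

**Lemma 12.** (i) *Let $u+v=\beta e$ with $\beta>0$, and write $u=\sum\alpha_kc_k$ and $v=\sum\alpha_k'c_k$ with common spectral vectors. Then $(u,v)$ is $\mu$-central for every positive $\mu>\max_k\alpha_k\alpha_k'$, in particular for $\mu=\beta^2$.*

(ii) *If $u\in\operatorname{int}K$, then $(u,v)$ is $\mu$-central for every $\mu>2\Gamma(u,v)$.*

*Proof.* (i) Take $p=\sum p_kc_k$ and $q=\sum q_kc_k$ as follows. If $\alpha_k>0$, put $p_k=0$ and $q_k=\mu/\alpha_k-\alpha_k'$. Otherwise $\alpha_k'>0$, and we put $q_k=0$ and $p_k=\mu/\alpha_k'-\alpha_k$.

(ii) Take $p=0$ and $q=\mu u^{-1}-v$. Since $\mu-b>N(u,v)$,
$$\det q=\frac{(\mu-b)^2-(b^2-\delta)}{\det u}>0,\qquad\langle q,u\rangle=\mu-b>0 .$$
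Hence $q\in\operatorname{int}K$. □

The next proof combines Finsler's lemma with inequalities on the boundary of $K$ and an eigenvector in its interior. The last two ingredients also occur in Yang and Yuan's characterization of globally uniquely solvable linear problems on one cone [18].

**Lemma 13.** *Let $V$ be a Euclidean space, and let $A,B:V\to\mathbb R^n$ be linear with $A+B$ bijective. Suppose that $c>0$ and that $c\|h\|^2\le\mu$ whenever $(Ah,Bh)$ is $\mu$-central. Then $c\|h\|^2\le4\Gamma(Ah,Bh)$ for every $h\in V$.*

*Proof.* Write $u=Ah$ and $v=Bh$. Thus $b$, $\det u$, and $\det v$ are quadratic forms in $h$. By Lemma 12(ii), symmetry, and the substitution $h\mapsto-h$,
$$c\|h\|^2\le2\Gamma(u,v)\quad\text{if }\det u>0\text{ or }\det v>0. \tag{19}$$
For $n=1$ this covers all $h\ne0$, so let $n\ge2$.

Choose $h^0$ with $Ah^0+Bh^0=e$, and use the notation of Lemma 12(i) for this pair. Since $h^0\neq0$, some product $\alpha_k\alpha_k'$ is positive. Its two factors have sum $1$, so both are positive. For the other index at least one factor is positive. Hence $Ah^0$ or $Bh^0$ lies in $\operatorname{int}K$, and by symmetry we may assume that $Ah^0$ does.

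If $\det u=0$, choose the sign of $h$ so that $u\in K$. Apply (19) to $h+\varepsilon h^0$ and let $\varepsilon\downarrow0$. With (7), this gives
$$0<c\|h\|^2\le2b\quad\text{if }h\ne0\text{ and }\det u=0. \tag{20}$$
In particular $A$ is bijective. Put $M=BA^{-1}$.

For $\|z\|\le1$, write $a=(1;z)$ and $Ma=(w_0;\bar w)$, and define $\Psi(z)=\bar w+w_0z$. On the unit sphere, (20) gives $\langle\Psi(z),z\rangle=\langle a,Ma\rangle>0$. By Brouwer's theorem, $\Psi$ has a zero in the open unit ball. There $a\in\operatorname{int}K$ and $Ma=sJa$ with $s=w_0$.

At $h^1=A^{-1}a$ we have $b=s\det a$ and $\delta=b^2$. So (7) and (19) force $s>0$, and $Bh^1\in\operatorname{int}K$. Repeating the proof of (20) with $h^1$ shows that (20) also holds with $\det v$ in place of $\det u$.

Fix $c'\in(0,c)$. By Lemma 2 there are real $\alpha,\beta$ such that, for all $h\ne0$,
$$c'\|h\|^2<2b-2\alpha\det u,\qquad c'\|h\|^2<2b-2\beta\det v.$$
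Evaluating at $h^1$ gives $\alpha<s$ and $\beta<1/s$. If $\det u\le0$ and $\det v\le0$, it follows that
$$c'\|h\|^2\le2b+2\min\{s|\det u|,\ s^{-1}|\det v|\}\le2b+2\sqrt\delta\le4\Gamma(u,v).$$
Let $c'\uparrow c$. The remaining vectors $h$ are covered by (19). □

**Theorem 14.** *Let $K$ be any product of $m$ second-order cones, let $\tau_1>0$ and $\tau_2\in(0,4)$, and let $F,G$ be continuously differentiable. The following are equivalent.*

(a) *$F$ and $G$ have the joint uniform scaled $P$-property.*

(b) *For some $\kappa>0$, the global bound* (16) *holds for all $\zeta,\xi$ and all complementary $(p,q)$.*

(c) *There is $\kappa>0$ such that every $\xi\in\mathbb R^n$ has an $\varepsilon>0$ with*
$$\kappa\|\zeta-\xi\|^2\le f_{\xi,p,q}(\zeta)^{1/2}$$
*whenever $(p,q)$ is complementary and $\|\zeta-\xi\|,\|p\|,\|q\|\le\varepsilon$.*

(d) *Condition* (13) *holds for some $\rho>0$.*

*Moreover,* (c) *implies* (a) *with modulus $\kappa\sqrt{2/\tau_1}/(4m^2)$, and* (d) *implies* (a) *with modulus $\rho/m$.*

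*Proof.* We have seen that (a) implies (b) and (d). For small $\varepsilon$, the points in (c) satisfy $\|p\|+\|q\|\le1$ and $f_{\xi,p,q}(\zeta)\le1$. So (b) implies (c) with the constant $\kappa/3$.

For $g\in\mathcal G$ put $H_g=gF+g^{-T}G$. Suppose that, for some $\gamma>0$,
$$\|H_g'(\xi)h\|\ge\gamma\|h\|\quad\text{for all }g,\xi,h. \tag{21}$$
Lemma 3 then gives $\|H_g(\zeta)-H_g(\xi)\|^2\ge\gamma^2\|\zeta-\xi\|^2$. Taking the infimum over each block of $g$ and using (8), we obtain (a) with modulus $\gamma^2/(4m)$. By (8), condition (d) implies (21) with $\gamma^2=4\rho$.

It remains to derive (21) from (c), with $\gamma^2=c/m$ and $c:=\kappa\sqrt{2/\tau_1}$.

*Step 1: linearization.* Fix $\xi$, and put $A=F'(\xi)$ and $B=G'(\xi)$. Let $(p,q)$ be complementary, $x=p+Ah$, and $y=q+Bh$. We claim that
$$\phi_{\tau_2}(x,y)\in-\operatorname{int}K\quad\Longrightarrow\quad c\|h\|^2\le\|x\circ y\|. \tag{22}$$
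Apply (c) to $(tp,tq)$ and $\zeta=\xi+th$ as $t\downarrow0$. The arguments of $\psi_{\tau_1,\tau_2}$ are $t(x+o(1))$ and $t(y+o(1))$. By continuity and homogeneity of $\phi_{\tau_2}$, the second term in (2) is exactly zero for small $t$. Thus
$$\kappa t^2\|h\|^2\le\sqrt{\tau_1/2}\;t^2\big(\|x\circ y\|+o(1)\big),$$
which proves (22).

*Step 2: the estimate in (21) holds whenever $T:=gA+g^{-T}B$ is invertible.* For each $i$, let
$$V_i=\{h:(Th)_j=0\text{ for all }j\ne i\}.$$
The linear maps $h\mapsto(gAh)_i$ and $h\mapsto(g^{-T}Bh)_i$ from $V_i$ to $\mathbb R^{n_i}$ have a bijective sum. We check that they satisfy the hypothesis of Lemma 13.

Suppose that their values at $h\in V_i$ form a $\mu$-central pair. By invariance, $((Ah)_i,(Bh)_i)$ is $\mu$-central, with some complementary pair $(p_i,q_i)$. For $\beta>0$ put $h^\beta=h+\beta T^{-1}e$. If $j\ne i$, then $(Th^\beta)_j=\beta e_j$. By Lemma 12(i) and invariance, $((Ah^\beta)_j,(Bh^\beta)_j)$ is $\beta^2$-central, with a complementary pair $(p_j,q_j)$ depending on $\beta$.

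Keep $(p_i,q_i)$ fixed, and put $x=p+Ah^\beta$ and $y=q+Bh^\beta$. By Lemma 6(ii), and by continuity in block $i$, the premise of (22) holds for small $\beta$. As $\beta\downarrow0$, we have $x_i\circ y_i\to\mu e_i$, while $x_j\circ y_j=\beta^2e_j\to0$ for $j\ne i$. Hence $c\|h\|^2\le\mu$, as required.

Lemma 13 and (8) now give $c\|h\|^2\le\|Th\|^2$ on $V_i$. Since $\mathbb R^n=V_1\oplus\cdots\oplus V_m$, every $h\in\mathbb R^n$ satisfies
$$\sqrt c\,\|h\|\le\sum_{i=1}^m\|(Th)_i\|\le\sqrt m\,\|Th\|.$$

*Step 3: $H_g'(\xi)$ is always invertible.* Fix $g$. The set of points at which $H_g'$ is invertible is open, and by Step 2 it is closed. So it suffices to show that it is nonempty.

Suppose it is empty, and choose $\xi$ at which $H_g'$ has maximal rank. Near $\xi$ the rank is constant and less than $n$. By the constant rank theorem, there are points $\zeta\ne\xi$ arbitrarily close to $\xi$ with $H_g(\zeta)=H_g(\xi)$. For such a point put
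$$z=g\big(F(\zeta)-F(\xi)\big)=-g^{-T}\big(G(\zeta)-G(\xi)\big),\qquad p=g^{-1}z_-,\qquad q=g^Tz_+ .$$
The pair $(p,q)$ is complementary and tends to zero as $\zeta\to\xi$. The pair $(g^{-1}z_+,g^Tz_-)$ is complementary too, so
$$f_{\xi,p,q}(\zeta)=\psi_{\tau_1,\tau_2}(g^{-1}z_+,g^Tz_-)=0 .$$
This contradicts (c). □

Since (17) implies (c), Theorem 14 and Proposition 9(ii) also characterize the bound of [1] in its original form.

**Corollary 15.** *Let $F,G$ be continuously differentiable and globally Lipschitz, for instance affine. Then the shift-uniform bound* (17) *holds if and only if both* (12) *and* (18) *hold with some positive constants.*

## 6. Examples

**Example 16** (nonmonotone problems on one cone). Let $K=K^3$, identify $\mathbb R^2$ with $\mathbb C$, and put
$$F(\zeta)=\zeta=(\zeta_0;z),\qquad G(\zeta)=(\zeta_0;W(z)).$$
Suppose that $W$ is continuously differentiable and that, for all $z,k$,
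$$\langle k,W'(z)k\rangle\ge-\tfrac12|k|^2,\qquad|W'(z)k|\ge|k|. \tag{23}$$
For $u=h=(h_0;k)$ and $v=G'(\zeta)h$, we have $b\ge h_0^2-|k|^2/2$ and $\det v\le\det u$. If $|h_0|\ge|k|$, then $\Gamma\ge b\ge\|h\|^2/4$. Otherwise $\sqrt\delta\ge|k|^2-h_0^2$, so $\Gamma\ge|k|^2/4\ge\|h\|^2/8$. By Theorem 14, (12) holds with $\rho=1/8$. We use this in three ways.

(a) Take $W(z)=(|z|^2-\frac12+2\mathrm i)z$. With $t=|z|^2$,
$$W'(z)k=(2t-\tfrac12+2\mathrm i)k+z^2\operatorname{conj}(k).$$
Both inequalities in (23) hold, the second because $(2t-\frac12)^2+4-(t+1)^2=3t^2-4t+\frac{13}4>0$. The map $G$ is not globally Lipschitz. For $\zeta=(0;z)$ with $0<t<1/2$,
$$\zeta\circ G(\zeta)=t(t-\tfrac12)e\in-\operatorname{int}K .$$
Since $G(0)=0$, monotonicity, the Cartesian $P$-property, and the Jordan $P$-property all fail. So does every condition requiring the Jordan product of the increments to have a positive inner product with some element of $K$. Nevertheless, Theorem 8 and Propositions 10 and 11 apply.

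(b) Take $W(z)=\mathrm iz$. The solution is $0$, and $\zeta\circ G(\zeta)=0$ on the plane $\zeta_0=0$. There $f(\zeta)=O(\|\zeta\|^2)$. Hence the term $f(\zeta)$ in (15) cannot be deleted or replaced by a lower power.

(c) Let $M_\theta(\zeta_0;z)=(\zeta_0;\exp(\mathrm i\theta)z)$ with $\pi/2\le\theta\le2\pi/3$, and let $g=\exp L((0;1,0))$. Take $F(\zeta)=\zeta$ and $G(\zeta)=g^TM_\theta g\zeta$. Condition (12) holds by (23) and invariance of $\Gamma$.

For $\theta=\pi/2$ we have $\langle\zeta,G(\zeta)\rangle=(g\zeta)_0^2$. So $\zeta\circ G(\zeta)\in-K$ forces $\zeta\circ G(\zeta)=0$ and $g\zeta=(0;z)$ for some $z$. The last entry of $\zeta\circ G(\zeta)$ is then $-|z|^2\sinh1$, whence $\zeta=0$. By compactness of the unit sphere, (18) holds for $\theta=\pi/2$ and for slightly larger $\theta$, where $G$ is not monotone. Thus the unmodified bound (4) also holds beyond the class (3).

**Example 17** (Lipschitz dependence of solutions is not enough). Let $K=K^1\times K^1$, $F(\zeta)=\zeta$, and $G(\zeta)=(s(\zeta_1),\zeta_2-s(\zeta_1))$ with $s(t)=t+t^3$. All Jacobians of $G$ are $P$-matrices. For each $r\in\mathbb R^2$, the problem with $G+r$ has the unique solution given by
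$$s(\zeta_1)=\max\{-r_1,0\},\qquad\zeta_2=\max\{s(\zeta_1)-r_2,0\},$$
which is globally Lipschitz in $r$. However, for $k=s'(\xi_1)$ and $h=(1,k)$, the left side of (13) equals $k$, while $\|h\|^2=1+k^2$. As $k$ is unbounded, Theorem 14 rules out the shift-uniform bound (16).

**Example 18** (feasibility is needed in general). Let $K=K^1$, $F(\zeta)=-\exp(-\zeta)$, and $G(\zeta)=\exp\zeta$. Since $F'G'=1$, condition (12) holds by Theorem 14. There is no solution, because $F<0$ everywhere.

## 7. Conclusions

For continuously differentiable mappings on any product of second-order cones, the joint uniform scaled $P$-property is equivalent to the shift-uniform error bound (16) for the merit functions of [1]. It can be checked on the Jacobians, does not depend on $\tau_1$ or $\tau_2$, and is strictly weaker than the joint uniform Cartesian $P$-property. Under it, feasible problems are uniquely solvable with bounded level sets, and strict complementarity determines the best local exponent.

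The converse concerns constants that are uniform over shifts. A single problem may satisfy an error bound without the property. Lemmas 5 and 13 also rely on second-order cones having rank at most two, and we make no claim for symmetric cones of higher rank.
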